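\documentclass[aps,twocolumn]{revtex4}
\usepackage{amssymb}
\usepackage{amsmath}

\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\F{\mathbb{F}}
\def\K{{\cal K}}
\def\C{{\cal C}}

\begin{document}

\title{Bound information can be activated without loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Multipartite bound information can be turned into a secret key in two ways: some honest parties join, or all of them stay apart and receive more bound information. We prove that the second way is asymptotically as good as the first. Take any finite source shared by $m\geq 3$ parties, and any splitting into two groups that separates Alice from Bob. With the help of a suitable non-distillable distribution, and with all parties apart, Alice and Bob come arbitrarily close to the key rate of the two groups. For the example of Ac\'{\i}n, Cirac and Masanes, an explicit activator raises the rate from zero to the optimal value $1/3$. We also characterize, in multi-letter form, the rates allowed by activators with zero intrinsic information across every splitting. If the eavesdropper has no prior information on the source, they bring the conference key rate arbitrarily close to the smallest mutual information across a splitting, which can be $m-1$ times the unassisted capacity. The activators are finite, they depend on the source and on the accuracy, and their size is not charged.
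\end{abstract}

\maketitle

In the key-agreement model of Maurer \cite{Maurer} and of Ahlswede and Csisz\'ar \cite{AC}, honest parties and an eavesdropper, Eve, observe many realizations of correlated random variables. The honest parties try to turn their data into a secret key by local operations and public communication (LOPC). Guided by bound entanglement \cite{bound}, Gisin and Wolf conjectured that some correlations yield no key although LOPC cannot create them \cite{GW}. Ac\'{\i}n, Cirac and Masanes found such {\sl bound information} for three parties \cite{ACM}, and a two-party example has recently been given in Ref.~\cite{PGR}.

\bigskip

The distribution $P_1$ of Ref.~\cite{ACM} was activated there in two ways. If Bob and Clare are given a private channel, they obtain with Alice $1/3$ of a secret bit per realization, which is optimal. If instead the three stay apart and receive further bound information, a repetition code also produces a key, but it discards almost all the data. Later work found when a key can be distilled in a family of such distributions \cite{MA}, and gave a deterministic activation for one particular parity distribution \cite{PB}, following the quantum examples of Refs.~\cite{DC,SST}. In the quantum case, the general method for replacing a joint operation by a bound entangled state succeeds only with some probability \cite{CDKL,IP}. A quantitative question seems not to have been asked: how much key is lost when bound information takes the place of the private channel?

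\bigskip

In this work we show that nothing has to be lost, for any finite source, provided that the activating distribution can be chosen freely and its size is not counted. The same construction gives distributions that are useless across every splitting of the parties into two groups, and yet raise the conference key rate above the capacity of Csisz\'ar and Narayan \cite{CN}. Several of our tools are borrowed. Masked inputs that select an entry of a precomputed table come from secure computation \cite{Beaver,IKMOP}, and pairs of sets with one common element come from communication complexity \cite{Razborov}. The new point is to let the protocol of the joined parties run in encrypted form, so that only Eve can follow it. We start by fixing the definitions.

\bigskip

A source is a distribution $P(X_1,\ldots,X_m,Z)$ on finite alphabets, with $m\geq3$. Party $i$ holds $X_i$ and Eve holds $Z$. Parties 1, 2 and 3 are Alice, Bob and Clare. The public channel is authenticated, and logarithms are in base 2. Let $\K$ be a set of at least two parties that includes Alice. We write $S_\K(P)$ for the optimal rate of a key common to $\K$ and secret from Eve, when all parties are apart and all of them cooperate. We use one standard fact \cite{AC,CN,BBCM}. If Alice, the other parties $j\in\K$ and Eve hold independent realizations of $(Y,Y_j,\Omega)$, error correction and privacy amplification give a key at the rate
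\be
  H(Y|\Omega)-\max_j H(Y|Y_j)\ .
  \label{oneway}
\ee

A {\sl splitting} $s$ divides the parties into two nonempty groups. We call Alice's group {\sl near} and the other one {\sl far}, and denote their variables by $X_s$ and $X_{\bar s}$. The two-party key rate obtained when each group acts jointly is $S_s(P)$.

An activator is a second finite distribution $R(U_1,\ldots,U_m,E)$, independent of the source, where Eve holds $E$. It is {\sl free across} $s$ if some stochastic map $E\to J$ makes $U_s$ and $U_{\bar s}$ independent given $J$, so that its intrinsic information \cite{MW} across $s$ vanishes. In this case the two groups can do without $R$: one of them draws $J$ and announces it, and each then draws its own variables. This gives Eve nothing that she could not have produced from $E$. Hence
\be
  S_\K(P\otimes R)\leq S_s(P\otimes R)=S_s(P)
  \label{cut}
\ee
whenever $R$ is free across $s$ and $s$ divides $\K$. Similarly, $S_s(R)=0$. So $R$ is non-distillable if each pair of parties is separated by a splitting across which it is free. If such an $R$ raises the key rate of some source, it cannot be created by LOPC, and it contains bound information.

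\bigskip

Our two main results say that the bound (\ref{cut}) is tight in the following cases.
\begin{enumerate}
\item[I.] {\sl Let $P$ be any source, let $s$ separate Alice from Bob, and let $\epsilon>0$. There is a non-distillable $R$, free across $s$, such that}
\be
  S_{\{1,2\}}(P\otimes R)\geq S_s(P)-\epsilon\ .
  \label{resI}
\ee
\item[II.] {\sl Let $Z$ be constant, and let $\epsilon>0$. For every $\K$ there is an $R$, free across all splittings, such that}
\be
  S_\K(P\otimes R)\geq \min_s I(X_s:X_{\bar s})-\epsilon\ ,
  \label{resII}
\ee
{\sl where $s$ runs over the splittings that divide $\K$.}
\end{enumerate}
Recall that $S_s(P)=I(X_s:X_{\bar s})$ when $Z$ is constant \cite{Maurer,AC}.

\bigskip

Let us first treat $P_1$, for which a small activator gives (\ref{resI}) with $\epsilon=0$. This distribution is uniform on the six triples of bits $(A,B,C)$ with $A=B$ or $A=C$. Eve learns the triple, except that she cannot tell $000$ from $111$. It is free across $AB-C$ and $AC-B$, and its key rate across $A-BC$ is $1/3$ \cite{ACM}.

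Take independent uniform bits $\mu$, $\nu$, $\nu_p$, $\kappa_p$ and $\eta_{pq}$, with $p,q\in\{0,1\}$. Computing modulo 2, put $\sigma=\mu+\nu$ and $e_p=\nu_p+\kappa_p$. The activator is given by the following table, where $p$ and $q$ take all values:
\begin{center}
\begin{tabular}{|c|l|} \hline
 Alice & $\ \mu,\quad \alpha_{pq}=\mu(q+e_p)+\eta_{pq}$ \\
 Bob & $\ \nu,\ \nu_p,\quad \beta_{pq}=(p+\nu)(q+e_p)+\eta_{pq}\ $ \\
 Clare & $\ \kappa_p$ \\ \hline
 Eve & $\ \eta_{pq},\ e_p,\ \sigma,\ \kappa_{\sigma+1}$ \\ \hline
\end{tabular}
\end{center}
Given the $\eta_{pq}$ and the $e_p$, Alice's data depend only on $\mu$, and those of Bob and Clare only on $(\nu,\nu_0,\nu_1)$. So the activator is free across $A-BC$. Next, the $\alpha_{pq}$ are uniform and independent of $\mu,\nu,\nu_p,\kappa_p$, and
\be
  \alpha_{pq}+\beta_{pq}=(p+\sigma)(q+e_p)\ .
\ee
The right-hand side does not involve $\kappa_\sigma$. Given $(\sigma,\kappa_{\sigma+1})$, Clare is therefore independent of Alice and Bob. The activator is then free across $AB-C$ too, and it is non-distillable.

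The parties use one copy of it for each realization of $P_1$:
\begin{enumerate}
\item Alice and Bob announce $A+\mu$ and $B+\nu$. Let $p$ be the sum of these bits.
\item Bob and Clare announce $B+\nu_p$ and $C+\kappa_p$. Let $q$ be the sum of these bits.
\item Alice and Bob announce $\alpha_{pq}$ and $\beta_{pq}$, whose sum is $(A+B)(B+C)$. If it is 1, they replace $A$ and $B$ by 0.
\end{enumerate}
The sum is 1 exactly for $010$ and $101$, so Alice and Bob always end with equal bits. For $000$ and $111$ we have $p=\sigma$ and $q=e_\sigma$, and both announcements in the last step equal $\eta_{pq}$. Flipping $A,B,C,\mu,\nu,\nu_\sigma,\kappa_\sigma$ together then changes nothing that Eve sees. She is thus ignorant of the common bit with probability $1/3$. By (\ref{oneway}) and (\ref{cut}), the key rate is exactly $1/3$.

\bigskip

We obtain I and II from a more general statement. Let $\C$ be a family of $k\geq1$ splittings, each of which divides $\K$. Call $R$ {\sl admissible} if it is free across every $s\in\C$, and across every splitting that keeps $\K$ together.

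For each $s\in\C$, consider a two-party protocol $\Pi_s$ in which the two groups process $N$ realizations of the source. Each group has a finite private random tape. The two tapes are independent, and their laws do not depend on the input. The protocol produces a public transcript $T_s$, a near output $u_s$ and a far output $v_s$. The outputs lie in the field $\F$ with $2^n$ elements. We take $\Pi_s$ to be defined on all inputs, including those of probability zero.

A {\sl joint run} assigns to each input $x=(x_1,\ldots,x_m)$ a joint law for the $2k$ tapes, under which the pair of tapes of each $\Pi_s$ has its prescribed law. Tapes of different protocols may be correlated, in a way that depends on $x$. Let $T=(T_s)_{s\in\C}$, let $K$ be a fixed one of the $2k$ outputs, and let $\delta$ be the probability that these outputs are not all equal. Define $S^*_\C(P)$ as the supremum of the rates $r$ for which there are joint runs with $N\to\infty$, $n=O(N)$, $\delta\to0$ and
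\be
  H(K|Z^N,T)\geq rN-o(N)\ .
\ee
We will prove that, {\sl for every source},
\be
  \sup_{R\ {\rm admissible}} S_\K(P\otimes R)=S^*_\C(P)\ .
  \label{main}
\ee
In words, the separated parties can reach any key that the different pairs of groups could all reach, provided that it stays secret when Eve sees all their transcripts.

\bigskip

Let us derive the main results from (\ref{main}). For I, take $\K=\{1,2\}$ and $\C=\{s\}$. Any key-agreement protocol for the two groups is a joint run, so $S^*_\C\geq S_s$. An admissible $R$ is non-distillable. Indeed, $s$ separates Alice from Bob, and any other pair contains a third party, who can be split off while $\K$ stays together.

For II, let $\C$ contain all the splittings that divide $\K$. Admissible then means free across all splittings. Take $n=\lfloor rN\rfloor$, with $0<r<\min_s I(X_s:X_{\bar s})$; if the minimum is zero there is nothing to prove. Draw a uniform $K\in\F$ and independent samples $x^{(c)}$ of $P^{\otimes N}$, one for each $c\in\F$. The near tape of $\Pi_s$ consists of $K$ and the near parts $x^{(c)}_s$ of these samples. The near group announces this list, with its true input substituted at position $K$, and outputs $K$. The far group outputs the position of an entry that is jointly typical with its own input. Each wrong entry passes this test with probability at most $2^{-N(I(X_s:X_{\bar s})-o(1))}$, so $\delta\to0$. All the transcripts are functions of the full list $(x^{(c)})$ with $x$ substituted at position $K$. That list has the same law for every $K$. Hence $H(K|T)=n$, which proves II.

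\bigskip

The gain in II can be large. Without an activator, and with $Z$ constant, a key for all $m$ parties has rate at most \cite{CN}
\be
  \frac{1}{m-1}\Big(\sum_i H(X_i)-H(X_1,\ldots,X_m)\Big)\ .
\ee
If each pair among three parties shares one secret bit, the capacity is this value, $3/2$, while II gives $2-\epsilon$. If $m$ parties hold uniform bits subject to even parity, the capacity is $1/(m-1)$, while II gives $1-\epsilon$. The activators responsible for this cannot be unlocked by any grouping of the parties. In this respect they resemble the entangled states of Ref.~\cite{UPB}, which are separable across every splitting.

Equation (\ref{main}) also applies to the product of $P_1$ with its two cyclic permutations, considered in Ref.~\cite{ACM}. Each splitting distills a key $k_s$ of rate $1/3$ from the factor that is not free across it. Its near group then announces $K+k_s$, with the same uniform $K$ on the three near tapes. The three keys are independent, so $K$ stays secret. Together with (\ref{cut}), this shows that the supremum of the tripartite key rate, over activators free across all splittings, is exactly $1/3$.

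\bigskip

We now prove (\ref{main}), starting with the inequality $\leq$. Take an admissible $R$ and a protocol for $N$ copies of $P\otimes R$, with public record $M$ and keys $K_j$. Define $\Pi_s$ as follows. The groups generate the copies of $R$ by announcing $J_s^N$, as in (\ref{cut}), and then simulate the protocol. They output $K_1$ and $K_j$, for a fixed $j\in\K$ in the far group. For every input $x$, the triple $(T_s,u_s,v_s)$ has the law that $((J_s^N,M),K_1,K_j)$ has in the real protocol.

To obtain a joint run, execute the real protocol on $x$ and generate every $J_s^N$ from $E^N$. Then draw the tapes of each $\Pi_s$ conditionally on the corresponding triple. All outputs are keys of the real protocol, and $T$ is generated from $(E^N,M)$. So $H(K_1|Z^N,T)\geq H(K_1|Z^N,E^N,M)$, as required.

\bigskip

For the inequality $\geq$, fix a joint run and an integer $t\geq2$. We build the activator in four steps. Note that addition and subtraction coincide in $\F$.

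The first step makes the disagreement between the two outputs of $\Pi_s$ independent of the input. Let $\pi$ be the law of a variable that is 0 with probability $1-1/t$, and uniform in $\F$ otherwise. Extend $\Pi_s$ as follows:
\begin{enumerate}
\item The far group draws a uniform function $g_s:\F\to\{0,\ldots,t-1\}$, resets $g_s(v_s)$ to 0, and announces $g_s$.
\item The near group draws a uniform $\hat\lambda_s\in\F$ and a variable $\hat\zeta_s$ of law $\pi$. It sets $(\lambda_s,\zeta_s)=(\hat\lambda_s,\hat\zeta_s)$ if $g_s(u_s)=0$, and $(\lambda_s,\zeta_s)=(0,0)$ otherwise. It announces $\lambda_s$.
\item The new outputs are $a_s=\lambda_su_s+\zeta_s$ and $b_s=\lambda_sv_s$. Their sum $d_s=a_s+b_s$ is called the error.
\end{enumerate}
To extend the joint run, draw one uniform $\Lambda\in\F$ and put $\hat\lambda_s=\Lambda$ for every $s$ with $u_s=v_s$. All the other new variables are drawn independently. Given the old tapes, the new variables of any single $s$ have their prescribed law, so this is again a joint run.

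Now condition on the old tapes and on $\Lambda$. The remaining variables of different splittings are then independent. If $u_s=v_s$, we have $d_s=\hat\zeta_s$. If $u_s\neq v_s$, then $g_s(u_s)=0$ with probability $1/t$. In that case $d_s=\hat\lambda_s(u_s+v_s)+\hat\zeta_s$ is uniform, and otherwise $d_s=0$. So $d_s$ has law $\pi$ in both cases, and we obtain:
\begin{enumerate}
\item[(a)] For every input, the errors $d_s$ are independent with law $\pi$. For each $s$, the errors $d_{s'}$ with $s'\neq s$ are jointly independent of the tapes of the extended $\Pi_s$.
\end{enumerate}
From now on $\Pi_s$ denotes the extended protocol.

\bigskip

The second step encrypts a protocol. We may assume that all transcripts of $\Pi_s$ have $D$ bits, that the groups speak alternately one bit at a time, and that their behavior is defined after every string. Given the input, the tapes and two values $w,w'\in\F$, we define a near table and a far table. We call this pair a {\sl link for $s$ from $w$ to $w'$}.

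For each binary string $h$ of length at most $D$, draw an independent uniform {\sl pad} $\eta(h)$. It is a bit if $|h|<D$, and an element of $\F$ if $|h|=D$. The decryption $\hat h$ of $h$ is given by
\be
  \hat h_i=h_i+\eta(h_1\ldots h_{i-1})\ .
\ee
For $|h|<D$, the table of the group whose turn it is has an entry at $h$. This entry is the bit that the group would send after $\hat h$, plus $\eta(h)$.

A string $h$ of length $D$ {\sl fits} a table if each bit of $h$ spoken by that group equals the entry at the preceding prefix. At a string that fits it, the near or far table has, respectively, the entry
\be
  w+a_s(\hat h)+\eta(h)\quad\mbox{or}\quad w'+b_s(\hat h)+\eta(h)\ ,
\ee
where $a_s(\hat h)$ and $b_s(\hat h)$ are the outputs after the transcript $\hat h$. At a string of length $D$ that does not fit it, the table has a fresh uniform element of $\F$. Apart from the pads, each table needs only the input, the tape and the value $w$ or $w'$ of its own group.

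Exactly one string $h^*$ fits both tables, and its decryption is the true transcript. To {\sl read} the link means to disclose, one after the other, the bit entries along $h^*$, and then the two entries at $h^*$. What is disclosed is a function of the pads, the transcript, $w+a_s$ and $w'+b_s$. Moreover:
\begin{enumerate}
\item[(b)] Fix the input, the tapes, $w$ and $w'$. The pair of tables is uniformly distributed among the pairs whose two entries at $h^*$ add up to $w+w'+d_s$.
\end{enumerate}
Indeed, each bit entry is its own pad plus a function of the pads of shorter strings, so these entries are independent and uniform. Given the bit pads, the entries at different strings of length $D$ are independent. At $h\neq h^*$, one entry is fresh, and the other is either fresh or masked by $\eta(h)$. At $h^*$, both are masked by the same pad.

\bigskip

The third step prepares links for all possible inputs. Identify the set of inputs of party $i$ with a cyclic group, and give this party an independent uniform {\sl mask} $\mu_i$ in it. For every tuple $p=(p_1,\ldots,p_m)$ of group elements, called a {\sl port}, do the following, independently given the masks:
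\begin{enumerate}
\item Draw the tapes of the joint run for the input $p-\mu$. Draw a uniform $Y\in\F$ and give it to Alice.
\item For each $j\in\K$ other than Alice, list the splittings $s_1,\ldots,s_\ell\in\C$ that put $j$ in the far group (possibly $\ell=0$). Set $w_0=Y$, draw fresh uniform $w_1,\ldots,w_\ell\in\F$, and give $w_\ell$ to $j$.
\item For $i=1,\ldots,\ell$, make a link for $s_i$ from $w_{i-1}$ to $w_i$, with its own pads. These links form the {\sl chain} of $j$.
\item Give Eve all the pads and all the errors $d_s$.
\end{enumerate}
To use these data, each party announces $p_i=x_i+\mu_i$. This selects the port prepared for the true input $x$, and the links of that port are read. Party $j$ adds to $w_\ell$ the two final entries of every link in its chain, and obtains
\be
  Y_j=Y+d_{s_1}+\cdots+d_{s_\ell}\ .
  \label{output}
\ee

\bigskip

The fourth step decides who keeps the tables. We store each entry $c\in\F$ of the chain of $j$ in a separate {\sl deposit}, shared by Alice and $j$. Bits are regarded as elements of $\F$.

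A deposit has parameters $\theta>0$ and $L$, and consists of two binary strings $V$ and $V'$ indexed by $\F\times\{1,\ldots,L\}$. Alice gets $V$ and $j$ gets $V'$. Choose a position $\omega$ uniformly in the row $\{c\}\times\{1,\ldots,L\}$. Then draw the pairs of bits at all positions independently, with probabilities proportional to the following weights:
\begin{center}
\begin{tabular}{|c|cccc|} \hline
 $VV'$ & $\ 00\ $ & $\ 01\ $ & $\ 10\ $ & $\ 11\ $ \\ \hline
 at $\omega$ & $0$ & $\theta$ & $\theta$ & $1$ \\
 elsewhere & $\theta$ & $1$ & $1$ & $0$ \\ \hline
\end{tabular}
\end{center}
Eve gets a variable $W$. If the pair at $\omega$ is $11$, then $W$ is the string of pairs with this $11$ changed to $00$. Otherwise $W=(V,V',\omega)$. The construction is a locally filtered block of realizations of $P_1$ \cite{notefilter}. It has two properties:
\begin{enumerate}
\item[(c)] For any $\gamma>0$, one can choose $\theta$ and $L$ so that, for every $c$, announcing $V$ and $V'$ reveals $c$ except with probability $\gamma$, and $W$ is within variational distance $\gamma$ of a law that does not depend on $c$.
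\item[(d)] There is a function $J$ of $W$ such that the law of $V$ given $(c,V',J)$ depends only on $J$. The same holds, with another function, when $V$ and $V'$ are exchanged.
\end{enumerate}

For (c), the value $c$ is the row that contains the pair $11$, and this pair is missing with probability at most $2\theta$. Suppose that it is present. Compare $W$ with a string in which every pair follows the second line of the table. The likelihood ratio is the number of pairs $00$ in row $c$, divided by its mean $L\theta/(2+\theta)$. The variance of this ratio is $2/(L\theta)$. So it suffices to take $\theta$ small and then $L$ large.

For (d), if $V'_\omega=0$, let $J=W$, which contains $V$. Otherwise let $J$ be the set of positions other than $\omega$ at which $V'=1$. This is a function of $W$. Given $c$, $\omega$ and $V'$ with $V'_\omega=1$, the string $V$ vanishes on $J$. Its other bits are independent, and each equals 1 with probability $1/(1+\theta)$. This holds at $\omega$, where the pair is $11$ or $01$, and elsewhere, where it is $10$ or $00$. The exchanged statement follows by symmetry.

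This completes the definition of $R$. The honest parties hold their masks, the values $Y$ and $w_\ell$, and their halves of the deposits. Eve's variable $E$ consists of all the pads, all the errors and all the variables $W$. An entry is read by announcing both halves of its deposit, and is taken to be 0 if this fails.

\bigskip

Let us check that $R$ is admissible. Fix a splitting $s$ that belongs to $\C$ or keeps $\K$ together. We assign every value $w$ and every table to one of the groups. If $j$ is in the near group, its whole chain goes to that group. Otherwise $s=s_i$ for exactly one $i$, and we cut the chain in the middle of link $i$. The near group gets $w_0,\ldots,w_{i-1}$, the earlier links and the near table of link $i$. The far group gets the rest. The groups can now generate their parts of $R$ as follows, in all ports:
\begin{enumerate}
\item They draw in public the pads of the links for $s$, and independent errors $d_{s'}$ of law $\pi$ for all $s'\neq s$.
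\item Each group privately draws its masks, its values $w$ and, if $s\in\C$, its tapes for $\Pi_s$. It computes its tables in the links for $s$.
\item Any other link, say for $s'$ from $w$ to $w'$, belongs to a single group, which knows $w+w'+d_{s'}$. This group draws the two tables from the law in (b).
\item If Alice and $j$ are in the same group, that group draws their deposits. Otherwise, the group that holds an entry draws its half of the deposit together with the variable $J$ of (d), and announces $J$. The other group draws its half from $J$.
\end{enumerate}
By (a) and the definition of a joint run, the variables of the first two steps have the same joint law as in $R$. The third step is correct by (b), and the fourth by (d). Everything that is public in this procedure corresponds to a function of $E$. The groups use only independent private randomness and public communication, so their data are independent given the public record. Hence $R$ is free across $s$.

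\bigskip

It remains to compute the rate. Consider an ideal execution, in which every entry is read correctly and the variables $W$ of the unread deposits are replaced by independent samples of the fixed law in (c). The number of deposits does not depend on $\theta$ or $L$. So, for the outputs together with Eve's view, the variational distance between the real and the ideal execution tends to zero with $\gamma$. The conditional entropies of $Y$ then differ by an amount that tends to zero \cite{notecont}. In the ideal execution, the deposits tell Eve nothing beyond the entries that are read.

The selected port $p$ is uniform, and independent of the source and of the variables prepared at that port. By (a), the pads and errors of the other ports have a fixed law whatever the masks are, so they are independent of all these variables. The pads at $p$ are independent of the source, the tapes and the values $w$. Consequently Eve's view can be generated, with independent randomness, from the variable $\Omega$ that lists
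\be
  Z^N,\quad T,\quad (g_s,\lambda_s,d_s)_{s\in\C},\quad (w+a_s,\,w'+b_s)_{\rm links}
\ee
at the selected port. Here $T$ still denotes the transcripts before the extension.

Let $G$ be the event that all the $u_s$ and $v_s$ equal $K$ and all the $\hat\zeta_s$ vanish. It fails with probability at most $\beta=\delta+k/t$. On $G$ we have $\lambda_s=\Lambda$, $a_s=b_s=\Lambda K$ and $d_s=0$ for every $s$. Then $Y_j=Y$ by (\ref{output}), and Fano's inequality gives
\be
  H(Y|Y_j)\leq 1+\beta n\ .
  \label{fano}
\ee
Also, on $G$ the variable $\Omega$ is a function of
\be
  \Omega_0=\big(Z^N,T,g,\Lambda,(w+\Lambda K)_w\big)\ ,
\ee
where $g=(g_s)_{s\in\C}$ and $w$ runs over $Y$ and the other values of all the chains. Therefore
\begin{align}
  H(Y|\Omega)&\geq \Pr[G]\,H(Y|\Omega_0,G)\nonumber\\
  &\geq H(Y|\Omega_0)-1-\beta n\ .
  \label{good}
\end{align}
The values $w$ are independent and uniform, so the tuple $(w+\Lambda K)_w$ is independent of $(Z^N,T,g,\Lambda,K)$. It contains $Y+\Lambda K$. Since $\Lambda$ is uniform and independent of $(Z^N,T,g,K)$,
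\begin{align}
  H(Y|\Omega_0)&=H(\Lambda K|Z^N,T,g,\Lambda)\nonumber\\
  &=(1-2^{-n})\,H(K|Z^N,T,g)\nonumber\\
  &\geq H(K|Z^N,T)-k\log t-1\ .
  \label{secret}
\end{align}
The last line uses $n2^{-n}\leq1$ and $I(K:g|Z^N,T)\leq k\log t$. To see the latter, note that $H(g)\leq k2^n\log t$, while the entropy of $g$ given the source and the old tapes is $k(2^n-1)\log t$.

We repeat the whole procedure on independent blocks and apply (\ref{oneway}). By (\ref{fano}), (\ref{good}) and (\ref{secret}), each block of $N$ realizations of $P$, together with one copy of $R$, yields asymptotically at least
\be
  H(K|Z^N,T)-k\log t-2\Big(\delta+\frac kt\Big)n-3
  \label{final}
\ee
secret bits, up to a term that vanishes with $\gamma$. Choose $t=N$. Along joint runs with $n=O(N)$ and $\delta\to0$, the subtracted terms are $o(N)$. Taking $N$ large and then $\gamma$ small gives the inequality $\geq$ in (\ref{main}), and completes the proof of I and II.

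\bigskip

In summary, freely supplied bound information allows two separated parties to approach the key rate of any splitting between them, for every finite source. For $P_1$ it gives the full rate $1/3$. Activators that are free across all splittings give the rate (\ref{main}). When Eve has no prior information on the source, this is the smallest mutual information across a splitting that divides the key holders.

\bigskip

Some questions remain. When Eve has prior information, the transcript of one splitting might reveal the key of another. We have not determined whether $S^*_\C(P)$ always equals $\min_{s\in\C}S_s(P)$. Our general activators are also extremely large, since they contain a table for every input. We do not know how small they can be, nor whether the cyclic permutations of $P_1$ already suffice for a lossless activation.

\bigskip

Finally, the examples of Ref.~\cite{ACM} were obtained by measuring bound entangled states, and one may ask whether the present results travel in the opposite direction. Our construction stores the outcome of a protocol for every possible input, and this step has no obvious quantum counterpart. It would be interesting to know whether bound entanglement can replace a quantum channel between two parties without any loss of rate.

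\begin{thebibliography}{99}
\bibitem{notefilter} At each position, let $A$ indicate whether this position is $\omega$, and let $B$ and $C$ be the bits of $V$ and $V'$. The six possible triples are those of $P_1$, and their weights $\theta^{1+A-B-C}$ are products of local factors. The holder of $A$ is a fictitious depositor, who accepts only strings with a single 1, lying in row $c$. This remark is not used in the proof.
\end{thebibliography}

\end{document}
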